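# Streaming Independent Component Analysis as a Tradeoff Between Memory and Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming solvers for the symmetric generalized eigenvalue problem (SGEP) aim to extract $k$ components from $d$-dimensional data with $O(dk)$ memory, and independent component analysis (ICA) is one of their main targets. We determine what this memory budget costs in data when the sources are weakly non-Gaussian. If their excess kurtosis $\gamma$ is polynomially small, every algorithm with $S$ bits of memory and $p$ passes needs $\tilde\Omega(d^4/(pS\gamma^2))$ samples to locate even one source substantially better than a blind guess. The bound is unconditional and allows unlimited computation. We also give a one-pass algorithm that matches it, up to logarithms, for every $S$ between $dk$ and $d^2$. The algorithm needs no whitening and works at every signal strength. In the weak-signal regime, the optimal sample size with $\tilde O(dk)$ memory is therefore $\tilde\Theta(d^3/(k\gamma^2))$.

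## 1 Introduction

We study the recovery of independent sources from a stream of mixtures

$$x=Mz=\sum_{i=1}^d z_ia_i. \tag{1}$$

The matrix $M\in\mathbb R^{d\times d}$ is invertible and unknown. The sources $z_i$ are independent, with mean zero, unit variance and excess kurtoses $\kappa_i=\mathbb Ez_i^4-3$. Let $B=\mathbb E[xx^\top]$. Each symmetric weight matrix $G$ defines a cumulant matrix

$$\mathcal C(G)=\mathbb E[(x^\top Gx)xx^\top]-\operatorname{tr}(GB)B-2BGB=\sum_i\kappa_i(a_i^\top Ga_i)\,a_ia_i^\top. \tag{2}$$

The rows of $M^{-1}$ solve the SGEP $\mathcal C(G)v=\lambda Bv$. Methods based on kurtosis differ mainly in how they choose $G$.

**Fixed Weights:** Gemp, Chen and McWilliams (2023) take $G=I$, a choice that goes back to Cardoso (1989), and run their streaming SGEP solver on the resulting pencil. This requires distinct eigenvalues. For white data with identically distributed sources, $\mathcal C(I)$ is a multiple of $B$ and reveals nothing.

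**Single-Unit Rules:** FastICA (Hyvärinen, 1999) and online gradient ascent take $G=vv^\top$, where $v$ is the current iterate. They use $O(d)$ memory. With one non-Gaussian direction, gradient ascent needs about $d^3$ samples, and smoothing the loss lowers this to $d^2$ (Ricci et al., 2025).

**Full Cumulant Methods:** JADE (Cardoso and Souloumiac, 1993) learns dense weights from the data. Spectral methods of this kind succeed with about $d^2$ samples (Auddy and Yuan, 2023), but store at least $d^2$ numbers.

It is natural to hope that a better pencil, loss or update rule would combine linear memory with the $d^2$ sample size. We rule this out for weak signals and find the exchange rate between the two resources. Our contributions are:

- A lower bound $NpS\gtrsim d^4/(\gamma^2\log^4d)$ for any algorithm that finds any source from $N$ samples (Theorem 1).
- A one-pass algorithm that finds $k$ sources from $\tilde O(d^4/(S\gamma^2))$ unwhitened samples with $\tilde O(S)$ memory, for all $dk\le S\le d^2$ (Theorem 2).
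- A method for memory lower bounds that still applies after the learner has gathered substantial information about the unknown matrix.

Like the closest earlier bound, due to Dudeja and Hsu (2024), our lower bound requires $\gamma$ to be polynomially small. It determines the best coefficient in any guarantee of the form $N=f(d,S)/\gamma^2$. We do not prove it for constant $\gamma$.

Throughout, $d$ is large, $L=\log d$, and tildes hide powers of $\log(d/|\gamma|)$. The norm $\|\cdot\|$ is Euclidean or Frobenius. Constants $c,C>0$ may change from line to line. They are absolute in the lower bound and may depend on the parameter $K$ in the upper bound.

## 2 Lower Bound: Learners, Messages, and Reflections

**Definition 1 (Learner).** An $(N,S,p)$-learner reads the same $N$ samples in order $p$ times and retains $S$ bits between consecutive samples. Its update is any measurable function of its state, the current sample, the time and a free random string. From its final state and that string it outputs at most $d$ unit vectors.

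In the hard instance, $M=O$ is a Haar-distributed orthogonal matrix, so the data are already white. The sources share a known density

$$\varphi(z)\Big(1+\frac{\gamma}{24}h_4(z)+\psi(z)\Big),\qquad \int\psi^2\varphi\le\frac{\gamma^2}{d^4}, \tag{3}$$

where $\varphi$ is the standard normal density and $h_4(z)=z^4-6z^2+3$.

For $0<\gamma\le1$ and $\psi=0$, this is a sub-Gaussian law with unit variance and excess kurtosis $\gamma$. Condition (3) also covers any fixed symmetric sub-Gaussian source of nonzero excess kurtosis in strong Gaussian noise. If the signal has amplitude $\rho$, its $j$th Hermite coefficient is multiplied by $\rho^j$, so $|\gamma|=\Theta(\rho^4)$ and $\int\psi^2\varphi=O(|\gamma|^3)$.

**Theorem 1 (Memory–Sample Lower Bound).** *Let $S\ge d$, $pS\le d^4$ and $0<|\gamma|\le d^{-5}(pS)^{-3/2}$. Run any $(N,S,p)$-learner on the instance above, with*

$$N\le\frac{d^4}{pS\gamma^2\log^4d}.$$

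*With probability $1-o(1)$, every output $v$ satisfies $\max_i|\langle v,a_i\rangle|\le4\sqrt{\log d/d}$. The $o(1)$ term depends only on $d$.*

A random unit vector already achieves about $\sqrt{2\log d/d}$.

The usual strategy would be to show that the learner's state is almost independent of $O$. That is too much to ask here. Write

$$T(O)=\sum_i a_i^{\otimes4}.$$

A typical entry of $T(O)$ has variance of order $d^{-3}$. Recording $S$ entries of the empirical cumulant tensor therefore becomes informative near $N=d^3/(S\gamma^2)$, a factor $d$ too early. We will instead show that this information does not concentrate on any one source.

**Messages.** Fix the learner's random string. Divide the samples into $J=\lceil N/n\rceil$ blocks of size $n=\lceil d^{-10}\gamma^{-2}\rceil$, padding the last block with unread samples. Put $\beta=\gamma\sqrt{n/24}$. The hypotheses of Theorem 1 give

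$$n\ge(pS)^3,\qquad|\beta|\le d^{-5},\qquad Jn\gamma^2\le\frac{2d^4}{pSL^4},\qquad pJ\le d^{13}. \tag{4}$$

Let $\mathbb P_0$ be the standard Gaussian law of one block.

**Lemma 1 (Linearization).** *There is a map $H$ from blocks to symmetric 4-tensors, with $\mathbb E_0H=0$ and $\|H\|\le2d^{5/2}$, such that:*

*(a) Giving the blocks independent laws with density $1+\beta\langle T(O),H\rangle$ relative to $\mathbb P_0$ changes the law of the data by $o(1)$ in total variation, uniformly in $O$.*

*(b) Every partition of the block space into at most $2^{pS}$ sets $U$ satisfies $\sum_U\mathbb P_0(U)\,\|\mathbb E_0[H\mid U]\|^2\le CpS$.*

From now on we use these linearized laws. Their densities lie within $2d^{-2}$ of one, since $\|T(O)\|=\sqrt d$.

A *round* is one reading of one block. Let $Y_t$ be the state after round $t\le pJ$. Write $\ell_t(O)$ for the likelihood of the history $Y_{\le t}$, and $P_{t,O}$ for the conditional law of $Y_t$ given $Y_{<t}$ and $O$.

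A symmetric tensor is *traceless* if contracting two of its indices gives zero. We allow its entries to be Euclidean vectors. Differences $T(O)-T(O')$ are traceless because $\sum_ia_ia_i^\top=I$ for every orthonormal frame. This is the same cancellation that defeats the weight $G=I$.

**Lemma 2 (Content of a Message).** *Each history $Y_{<t}$ determines a number $\omega_t$ and a vector-valued traceless symmetric 4-tensor $F_t$ such that*

$$\|F_t\|^2\le\omega_t,\qquad\mathbb E\sum_t\omega_t\le CJpS,$$

*and, for all orthogonal $O,O'$,*

$$\chi^2(P_{t,O}\,\|\,P_{t,O'})\le C\beta^2\Big(\|\langle F_t,T(O)-T(O')\rangle\|^2+\frac{\omega_t}{d^4}\|T(O)-T(O')\|^2\Big).$$

Both lemmas are proved in Appx. B.

**Reflections.** We compare $O$ with frames in which one source has been moved. Let $\delta=1/(d-1)$. Given $i$, let $u$ have $u_i=0$ and independent uniform entries $\pm\sqrt\delta$ elsewhere. The reflection

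$$R_{i,u}=I-(e_i-u)(e_i-u)^\top$$

exchanges $e_i$ and $u$. Passing from $O$ to $OR_{i,u}$ sends $a_i$ to a random direction and moves every other column by only $\sqrt{2\delta}$. A tensor $F$ barely detects this change unless it is aligned with the frame, as measured by

$$Q(F,O)=\max_{l,m}\|F(a_l,a_l,a_l,a_m)\|.$$

**Lemma 3 (Cost of a Reflection).** *For all $O,i,u$ we have $\|T(OR_{i,u})-T(O)\|\le C$. For every traceless symmetric $F$,*

$$\mathbb E_u\|\langle F,T(OR_{i,u})-T(O)\rangle\|^2\le C\big(Q(F,O)^2+\|F\|^2/d^4\big).$$

**Definition 2 (Flatness).** The run is *flat at time $t$* if $\ell_t(O)\le d^3\,\mathbb E_u\ell_t(OR_{i,u})$ for every $i$, where $O$ is the true matrix.

Flatness lets us treat any one source as freshly randomized, at a polynomial cost in probability.

**Lemma 4 (Transfer).** *For every $i$ and every measurable set $\mathcal E$ of pairs (history, frame),*

$$\mathbb P\big(\text{flat at }t,\ (Y_{\le t},O)\in\mathcal E\big)\le d^3\sup_{y,O'}\mathbb P_u\big((y,O'R_{i,u})\in\mathcal E\big).$$

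*Proof.* Write $\ell_y(O)$ for the likelihood of history $y$. The left side is at most

$$d^3\sum_y\mathbb E_{O,u}\big[\ell_y(OR_{i,u})\mathbf 1_{\mathcal E}(y,O)\big]=d^3\,\mathbb E_{O'}\sum_y\ell_y(O')\,\mathbb E_u\mathbf 1_{\mathcal E}(y,O'R_{i,u}).$$

The equality uses Haar invariance and $R_{i,u}^2=I$. Finally, $\sum_y\ell_y(O')=1$. ∎

**Lemma 5 (Flat Runs Are Unaligned).** *For each $t$, the probability that the run is flat at $t-1$ and $Q(F_t,O)>CL^2\|F_t\|/d^2$ is at most $d^{-20}$.*

Lemmas 3 and 5 are proved in Appx. C. Together they close an induction. Flatness keeps the next message unaligned, and unaligned messages preserve flatness.

*Proof of Theorem 1.* Define

$$c_{t,i}=\mathbb E_u\,\chi^2(P_{t,O}\,\|\,P_{t,OR_{i,u}}),\qquad\Psi_{t,i}=\exp\Big(\mathbb E_u\log\frac{\ell_t(O)}{\ell_t(OR_{i,u})}\Big).$$

Jensen's inequality gives

$$\frac{\ell_t(O)}{\mathbb E_u\ell_t(OR_{i,u})}\le\Psi_{t,i},\qquad\frac{\Psi_{t,i}}{\Psi_{t-1,i}}\le\mathbb E_u\frac{P_{t,O}(Y_t)}{P_{t,OR_{i,u}}(Y_t)}. \tag{5}$$

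Given $O$ and $Y_{<t}$, the last expression has mean $1+c_{t,i}$. Hence $\Psi_{t,i}\exp(-\sum_{t'\le t}c_{t',i})$ is a nonnegative supermartingale starting at one. The following events hold together with probability $1-o(1)$.

1. All $d$ supermartingales stay below $d^2$. By Ville's maximal inequality, this fails with probability at most $1/d$.
2. We have $\sum_t\omega_t\le JpS\sqrt L$. This follows from Lemma 2 and Markov's inequality.
3. For every $t$, flatness at $t-1$ implies $Q(F_t,O)\le CL^2\|F_t\|/d^2$. This follows from Lemma 5 and $pJ\le d^{13}$.

On these events the run is always flat. It is flat at time zero. If it is flat at all times before $t$, then Lemmas 2 and 3 and (4) give

$$\sum_{t'\le t}c_{t',i}\le\frac{CL^4\beta^2}{d^4}\sum_{t'}\omega_{t'}\le C\sqrt L\le L.$$

Thus $\Psi_{t,i}\le d^2e^L=d^3$ for every $i$, and (5) gives flatness at $t$.

Each output $v$ is a function of the final history. For any fixed $O'$, Hoeffding's inequality gives

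$$\mathbb P_u\big(|\langle v,O'u\rangle|>4\sqrt{L/d}\big)\le2d^{-7}.$$

The $i$th column of $O'R_{i,u}$ is $O'u$. Apply Lemma 4 to each of the at most $d^2$ pairs of an output and a source. The probability of a flat run with a larger overlap is at most $2d^{-2}$. Lemma 1(a) carries the conclusion back to the original data. ∎

## 3 Algorithm: Sparse Weights and Learned Pencils

For the upper bound, fix $K\ge1$ and assume:

1. The singular values of $M$ lie in $[1/K,K]$.
2. Each source has sub-Gaussian norm at most $K$.
3. Each source has $\gamma\le|\kappa_i|\le K\gamma$, for a known $\gamma>0$.

The sources may have different laws and kurtoses of either sign.

The algorithm spends its memory on the weight $G$. For a random $G$ of unit norm, the eigenvalues of the pencil $(\mathcal C(G),B)$ have size about $\gamma/d$. We restrict $G$ to about $S$ random positions and filter out the part that $\mathcal C$ annihilates. After rescaling, the eigenvalues have size about $\gamma\sqrt S/d^{3/2}$. Power iteration needs roughly $d/\lambda^2$ samples at eigenvalue scale $\lambda$, which gives $d^4/(S\gamma^2)$.

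Every product with $B$ or $\mathcal C$ is estimated from a fresh minibatch. For independent samples $x,x'$, an unbiased estimate of $\mathcal C(G)$ is

$$\tfrac12(x^\top Gx-x'^\top Gx')(xx^\top-x'x'^\top)-(x^\top Gx')(xx'^\top+x'x^\top). \tag{6}$$

We only compute selected entries of (6), or its product with a vector. An inverse $X^{-1}$ below means the truncated series $c_0\sum_{j<\lceil L^2\rceil}(I-c_0X)^j$, where $c_0>0$ is a small constant depending on $K$.

> **Algorithm 1: Streaming ICA with learned pencils**
>
> Given $k,S,\gamma,K$, set $\alpha=\min\{1,L^3S/d^2\}$ and $r=\lceil L^3\rceil$.
>
> 1. Draw $d$ random signs. Apply them, followed by the orthogonal discrete cosine transform, to every sample.
> 2. Keep each position $\{j,l\}$, $j\le l$, independently with probability $\alpha$. Let $P$ project onto the space $E$ of symmetric matrices supported on these positions. Define $\mathcal K=(\alpha\gamma)^{-1}P\mathcal C$ on $E$.
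> 3. **In parallel** for $h=1,\dots,r$: draw a standard Gaussian $G_h\in E$ and repeat $\lceil L\rceil$ times
> $$G_h\leftarrow G_h-(I-c_0\mathcal K^2)^{\lceil L^2\rceil}G_h.$$
> 4. Define, without forming them, $A_h=\mathcal C(G_h)/(\gamma\sqrt\alpha)$, $Z_h=B^{-1}A_h$ and $W=r^{-1}\sum_hZ_h^2$.
> 5. **In parallel** for $\lceil kL^2\rceil$ players: draw $\theta\sim\mathcal N(0,I_r/r)$ and $v\sim\mathcal N(0,I_d)$, and repeat $\lceil L^3\rceil$ times
> $$v\leftarrow W^{-1}\Big(\sum_h\theta_hZ_h\Big)^2v,\qquad v\leftarrow v/\|v\|.$$
> 6. Accept $v$ if the estimate of the following score is at most $1/L$:
> $$V(v)=\frac{v^\top BWv}{v^\top Bv}-\frac1r\sum_h\Big(\frac{v^\top A_hv}{v^\top Bv}\Big)^2.$$
> 7. Discard an accepted vector if its estimated $B$-cosine with an earlier retained vector exceeds $1/2$ in absolute value. Return $k$ of the remaining vectors in the original coordinates.

**Theorem 2 (Matching Upper Bound).** *Under assumptions 1–3, let $1\le k\le d$ and $dk\le S\le d^2$. Algorithm 1 makes one pass over $\tilde O(d^4/(S\gamma^2))$ samples and uses $\tilde O(S)$ bits. With probability $1-o(1)$, it returns $v_1,\dots,v_k$ for which there are distinct indices $i_1,\dots,i_k$ with*

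$$\operatorname{corr}\big(\langle v_j,x\rangle,z_{i_j}\big)^2\ge1-C/\log d\qquad\text{for all }j.$$

The proof is in Appxs. D and E. The instance (3) with $\psi=0$ satisfies assumptions 1–3 for an absolute constant $K$, so the two theorems combine.

**Corollary 1 (The Tradeoff).** *Fix a sufficiently large $K$ and let $0<\gamma\le d^{-8}$. For $dk\log^C(d/\gamma)\le S\le d^2$, the worst-case sample complexity of recovering $k$ sources in one pass with $S$ bits is $\tilde\Theta(d^4/(S\gamma^2))$.*

**Computational Complexity and Parallelization.** The players share their minibatches and the scalar factors in (6). Computing these factors costs $\tilde O(S)$ operations per sample, and each player needs $O(d)$ more. The amortized cost is therefore $\tilde O(S)$ per sample. At $S=dk$, this agrees up to logarithms with the per-iteration budget of Gemp et al. (2023). The players exchange no iterates until step 7.

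## 4 Related Work

The closest work is by Dudeja and Hsu (2024). For one non-Gaussian direction with a weak fourth-order signal, they show that $NpS\gamma^2$ must be at least about $d^3$. They obtain the exponent four for asymmetric rank-one tensor models. We follow them in reducing streaming to communication between blocks and in linearizing the likelihood. Their proofs show that the transcript carries almost no information about the parameter. As explained in Section 2, that property is lost too early in ICA, and Lemmas 3–5 take its place.

A single non-Gaussian direction can be found with linear memory and $\tilde O(d^2/\gamma^2)$ samples by using $\mathcal C(I)$. Theorem 1 shows that making all directions non-Gaussian costs a further factor of $d$, even though any one of them is accepted as an answer. In particular, the smoothing gains of Damian et al. (2023) and Ricci et al. (2025) cannot extend to this setting with linear memory. Auddy and Yuan (2023) study ICA without a memory limit. They show that about $d$ samples suffice statistically and give low-degree evidence that polynomial-time methods need about $d^2$.

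Raz (2017) and Sharan et al. (2019) prove memory lower bounds for discrete learning problems and for regression. The preprint arXiv:2612.42591 treats further high-dimensional problems, with sample exponents that are tight up to constant factors. Restricting to runs with a bounded likelihood ratio, as in Definition 2, is an idea found in Raz (2017) and Simchowitz et al. (2018). Our ratio is taken against random neighbors of the true parameter, where theirs is taken against a fixed reference law.

Streaming SGEP and canonical correlation solvers (Bhatia et al., 2018; Gao et al., 2019; Gemp et al., 2023) take the pencil as given. Algorithm 1 learns it, using known ingredients: cumulant eigenmatrices (Cardoso and Souloumiac, 1993), randomized flattening (Ailon and Chazelle, 2009), entry sampling (Candès and Recht, 2009), random contractions (Schramm and Steurer, 2017) and noisy power iteration (Hardt and Price, 2014).

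## 5 Conclusion

For weakly non-Gaussian sources, the product of memory and sample size in one-pass ICA is $\tilde\Theta(d^4/\gamma^2)$ over the whole range from linear to quadratic memory. The generalized eigenvalue approach attains this rate once its weights are learned, and no other method improves on it by more than logarithmic factors. The lower bound for constant kurtosis, and the exact tradeoff above quadratic memory, remain open.

# Appendices

## A Preliminaries: Moment Inequalities

We use four known facts. In each, $q\ge2$.

**(F1) Hypercontractivity** (O'Donnell, 2014). A polynomial $f$ of degree at most $j$ in independent standard Gaussians or uniform signs satisfies $\|f\|_{L^q}\le(q-1)^{j/2}\|f\|_{L^2}$. Minkowski's inequality extends this to vector-valued $f$. For $j\le4$, taking $q=30L$ gives

$$\mathbb P\big(\|f\|>CL^{j/2}\|f\|_{L^2}\big)\le d^{-30}.$$

**(F2) Moments of sums.** For centered i.i.d. variables $\xi_t$, the Marcinkiewicz–Zygmund inequality gives $\|\sum_{t\le n}\xi_t\|_{L^q}\le C\sqrt{qn}\,\|\xi_1\|_{L^q}$. For $n\ge q$, the estimate of Latała (1997) and symmetrization give

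$$\Big\|\sum_{t\le n}\xi_t\Big\|_{L^q}\le C\sup_{2\le s\le q}\frac qs\Big(\frac nq\Big)^{1/s}\|\xi_1\|_{L^s}.$$

**(F3) Hanson–Wright** (Rudelson and Vershynin, 2013). If $z$ has independent centered coordinates of sub-Gaussian norm at most $K$, then $\|z^\top Gz-\mathbb Ez^\top Gz\|_{L^q}\le CK^2q\|G\|$.

**(F4) Matrix Chernoff** (Tropp, 2012). Consider independent positive semidefinite $d\times d$ matrices of operator norm at most $R$. If their expected sum has spectrum in $[a,b]$, then their sum has spectrum in $[a/2,2b]$ with probability at least $1-2de^{-ca/R}$.

## B Linearization and Messages

### B.1 Proof of Lemma 1

*Approach:* We keep the first-order term of the likelihood ratio and truncate it. The blocks are long enough that this term has Gaussian-sized moments up to order $pS$.

Let $\mathrm{He}(x)$ be the normalized fourth Hermite tensor, so that $\langle\mathrm{He}(x),a^{\otimes4}\rangle=h_4(\langle a,x\rangle)/\sqrt{24}$ for unit $a$. Under the Gaussian law, $\langle\mathrm{He}(x),\Theta\rangle$ has mean zero and variance $\|\Theta\|^2$ for every symmetric $\Theta$. Define

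$$H_0=n^{-1/2}\sum_{t\le n}\mathrm{He}(x_t),\qquad H=H_0\mathbf 1_{\{\|H_0\|\le d^{5/2}\}}-\mathbb E_0\big[H_0\mathbf 1_{\{\|H_0\|\le d^{5/2}\}}\big].$$

Since $\mathbb E_0\|H_0\|^2\le d^4$, (F1) gives

$$\mathbb E_0\|H-H_0\|^2\le d^{-70}\,\mathbb E_0\|H_0\|^{30}\le Cd^{-10}. \tag{7}$$

**Part (a).** Let $g=\gamma h_4/24+\psi$. It has Gaussian mean zero and second moment at most $\gamma^2$. The true density of a block relative to $\mathbb P_0$ is

$$f=\prod_{t,i}\big(1+g(\langle a_i,x_t\rangle)\big).$$

Under $\mathbb P_0$, the $nd$ arguments of $g$ are independent standard Gaussians. The terms in the expansion of the product are therefore orthogonal. Those containing two or more factors of $g$ have total second moment at most $(nd\gamma^2)^2$. Those containing one factor sum to

$$\beta\langle T(O),H_0\rangle+\sum_{t,i}\psi(\langle a_i,x_t\rangle).$$

Put $\tilde f=1+\beta\langle T(O),H\rangle\ge1/2$. Using (3), (7) and $n\gamma^2\le2d^{-10}$,

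$$\mathbb E_0\Big(\sqrt f-\sqrt{\tilde f}\Big)^2\le2\,\mathbb E_0(f-\tilde f)^2\le C\big[(nd\gamma^2)^2+n\gamma^2d^{-3}+\beta^2d^{-9}\big]\le Cn\gamma^2d^{-3}.$$

Squared Hellinger distance is subadditive over independent blocks. By (4) and $S\ge d$, the total is at most $C/L^4$. The total variation distance is thus $O(L^{-2})$.

**Part (b).** Put $q=pS$ and let $\Theta$ be a unit symmetric tensor. By (F1), $\|\langle\mathrm{He},\Theta\rangle\|_{L^s}\le s^2$. Since $n\ge q^3$, for $2\le s\le q$ we have

$$qs(n/q)^{1/s}\le\sqrt{qn}\;s\,q^{2/s-1}\le\sqrt{qn}\;s^{2/s}\le3\sqrt{qn}.$$

Hence (F2) gives $\|\langle H_0,\Theta\rangle\|_{L^q}\le C\sqrt q$. For each cell $U$, choose a unit tensor $\Theta_U$ in the direction of $\mathbb E_0[H_0\mid U]$. Then

$$\sum_U\mathbb P_0(U)\|\mathbb E_0[H_0\mid U]\|^2\le\mathbb E_0\max_U\langle H_0,\Theta_U\rangle^2\le(2^q)^{2/q}\,Cq.$$

By (7), the same bound holds for $H$ with a larger constant. ∎

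### B.2 Proof of Lemma 2

The data sets that produce a given history form a product of sets, one for each block. Let $U$ be the factor, given $Y_{<t}$, for the block read in round $t$. The next state $y$ partitions $U$ into cells $U_y$. We omit null cells. Write

$$\mu(U)=\mathbb E_0[H\mid U],\qquad\pi_y=\mathbb P_0(U_y\mid U),\qquad D_y=\mu(U_y)-\mu(U).$$

Define $\omega_t=\sum_y\pi_y\|D_y\|^2$. Let the $y$th coordinate of $F_t$ be the orthogonal projection of $\sqrt{\pi_y}D_y$ onto the traceless tensors. Then $\|F_t\|^2\le\omega_t$.

The blocks are independent given $O$. With $T=T(O)$, this gives

$$P_{t,O}(y)=\pi_y\Big(1+\frac{\beta\langle T,D_y\rangle}{1+\beta\langle T,\mu(U)\rangle}\Big)\ge\frac{\pi_y}{2}.$$

Subtract the same expression for $T'=T(O')$. Both denominators are close to one, so

$$\frac{|P_{t,O}(y)-P_{t,O'}(y)|}{\pi_y}\le2|\beta|\,|\langle T-T',D_y\rangle|+2\beta^2\|T'\|\,\|D_y\|\,\|\mu(U)\|\,\|T-T'\|.$$

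The last term is at most $4|\beta|d^{-2}\|D_y\|\,\|T-T'\|$. Square, multiply by $2\pi_y$ and sum over $y$. Since $T-T'$ is traceless, this proves the $\chi^2$ bound.

It remains to bound $\mathbb E\sum_t\omega_t$. Fix a block and change its law to $\mathbb P_0$, leaving $O$ and the other blocks unchanged. The original law has density at most two relative to this new law.

Let $U_t$ be the factor for the fixed block after round $t$. Under the new law, $\mu(U_t)$ is the conditional expectation of that block's $H$ given $(O,Y_{\le t})$. It is a martingale starting at zero. In each round that reads the block, its increment has conditional second moment $\omega_t$, and in other rounds it does not move. The expected sum of these $\omega_t$ is therefore $\mathbb E\|\mu(U_{pJ})\|^2$.

Now condition on the other blocks. The history is determined by the $p$ states written after reading the fixed block. Thus the possible sets $U_{pJ}$ partition its space into at most $2^{pS}$ cells. Lemma 1(b) bounds the expectation by $CpS$. Returning to the original law and summing over the $J$ blocks completes the proof. ∎

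## C Reflections

We abbreviate repeated arguments by powers, so that $F(u^3,w)=F(u,u,u,w)$. Contracting a traceless tensor with a fixed vector leaves it traceless.

**Lemma 6 (Random Sign Vectors).** *Let $G$ be a vector-valued traceless symmetric tensor of order $j$, and let $u$ be as in the definition of $R_{i,u}$. Put $f(u)=G(u^j)$ if $1\le j\le3$, and $f(u)=G(u^4)+2\delta^2\sum_lG_{llll}$ if $j=4$. Then*

$$\|f\|_{L^2}\le Cd^{-j/2}\|G\|,\qquad\mathbb P_u\big(\|f\|>C(L/d)^{j/2}\|G\|\big)\le d^{-30}.$$

*Proof.* Write $u=\sqrt\delta\,\sigma$ and reduce $G(\sigma^j)$ to a multilinear polynomial in the signs $\sigma_l$, $l\ne i$. Each coefficient of degree $j$ is $j!$ times an entry of $G$. By tracelessness, the remaining coefficients are as follows.

| Order | Monomial | Coefficient |
|---|---|---|
| 2 | $1$ | $-G_{ii}$ |
| 3 | $\sigma_l$ | $-2G_{lll}-3G_{lii}$ |
| 4 | $\sigma_l\sigma_m$, $l<m$ | $-8G_{lllm}-8G_{lmmm}-12G_{lmii}$ |
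| 4 | $1$ | $5G_{iiii}-2\sum_lG_{llll}$ |

The correction in $f$ cancels the sum in the last row. The squared norms of the remaining coefficients add to at most $C\|G\|^2$. This proves the first bound, and (F1) gives the second. ∎

### C.1 Proof of Lemma 3

Use the columns of $O$ as coordinates, and put $w=e_i-u$. The reflection maps $e_i$ to $u$, and $e_l$ to $e_l+u_lw$ for $l\ne i$. Since $u_l^2=\delta$, expanding in symmetrized tensor products gives

$$T(OR_{i,u})-T(O)=u^4-e_i^4+4\sum_{l\ne i}u_le_l^3w+6\delta(I-e_i^2)w^2+4\delta uw^3+\delta w^4.$$

Each of the six terms has bounded norm, which proves the first claim. Pairing with $F$ removes the part containing $I$ and leaves

$$F(u^4)-F_{iiii}+4\sum_{l\ne i}u_lF_{llli}-4\sum_{l,m\ne i}u_lu_mF_{lllm}+\delta\big[-6F(e_i^2,w^2)+4F(u,w^3)+F(w^4)\big].$$

Write $Q=Q(F,O)$. We bound the $L^2$ norm of each part.

- Lemma 6 bounds $F(u^4)$ by $C\|F\|/d^2+2\delta^2dQ$.
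- Both $F_{iiii}$ and $\sum_lu_lF_{llli}$ are bounded by $Q$.
- The diagonal of the double sum is bounded by $Q$. Its off-diagonal part has second moment $\delta^2\sum_{l<m}\|F_{lllm}+F_{mmml}\|^2\le2Q^2$, where $l,m\ne i$.
- The bracket is a fixed linear combination of the values $F(e_i^{4-j},u^j)$. These are bounded by $Q$ for $j\le1$, and by $C\|F\|/d+Q$ for $j\ge2$ by Lemma 6. The bracket is multiplied by $\delta$.

Adding the bounds proves the second claim. ∎

### C.2 Proof of Lemma 5

Write $F=F_t$, which is determined by $Y_{<t}$. For a large constant $C_1$, consider the inequalities

$$\|F(a_m,\cdot,\cdot,\cdot)\|\le C_1\sqrt{L/d}\,\|F\|, \tag{8}$$

$$\|F(a_l^4)+2\delta^2\langle F,T(O)\rangle\|\le C_1L^2\|F\|/d^2, \tag{9}$$

and, for $l\ne m$,

$$\|F(a_l^3,a_m)\|\le C_1(L/d)^{3/2}\Big(\|F(a_m,\cdot,\cdot,\cdot)\|+\frac{\|F\|}{\sqrt d}\Big)+\sqrt\delta\,\|F(a_l^4)\|. \tag{10}$$

Fix a history and any frame $O'$ with columns $a_1',\dots,a_d'$. We check that each inequality fails with probability at most $2d^{-30}$ under a suitable random reflection of $O'$. Lemma 6 is applied in the basis $O'$.

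For (8), take $O=O'R_{m,u}$. Then $a_m=O'u$, and the case $j=1$ applies, with the other three slots regarded as the value of the tensor.

For (9), take $O=O'R_{l,u}$. The case $j=4$ gives the inequality with $T(O')$ in place of $T(O)$. By Lemma 3, exchanging the two costs at most $C\delta^2\|F\|$.

For (10), again take $O=O'R_{l,u}$. Then $a_l=O'u$ and $a_m=a_m'+u_m(a_l'-a_l)$, so

$$F(a_l^3,a_m)=F(a_l^3,a_m')+u_mF(a_l^3,a_l')-u_mF(a_l^4).$$

Apply the case $j=3$ to the first two terms, and use $|u_m|=\sqrt\delta$ and $\|a_m-a_m'\|=\sqrt{2\delta}$.

By Lemma 4, the probability that the run is flat at $t-1$ and some instance of (8)–(10) fails is at most $3d^2\cdot d^3\cdot2d^{-30}\le d^{-20}$.

Suppose that all instances hold, and put $Q_0=\max_l\|F(a_l^4)\|$. Inequality (9) gives $Q_0\le C_1L^2\|F\|/d^2+2\delta^2dQ_0$, hence $Q_0\le2C_1L^2\|F\|/d^2$. Substituting this and (8) into (10) gives $Q(F,O)\le CL^2\|F\|/d^2$. ∎

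## D Error Propagation

The upper bound relies on sampling noise being spread evenly over directions. We say that an event holds *with overwhelming probability* if it fails with probability $d^{-\omega(1)}$, uniformly over the choices involved. Polynomially many such events can be intersected.

Consider a Euclidean space of dimension at most $D$. A routine implements a linear map $\Lambda$ with *accuracy $\varepsilon$* if, for each input $v$ and test vector $y$ independent of the samples it reads,

$$|\langle\text{output}-\Lambda v,y\rangle|\le\varepsilon\|v\|\|y\|/\sqrt D$$

with overwhelming probability. Testing against an orthonormal basis shows that the error has norm at most $\varepsilon\|v\|$. We take $D=\alpha d^2$ on $E$ and $D=d$ on $\mathbb R^d$. In a linear combination of routines, accuracies add with the absolute values of the coefficients as weights.

**Lemma 7 (Composition).** *Let $\Lambda_1,\dots,\Lambda_j$, with $j\le d$, be implemented with accuracy $\varepsilon$ on fresh samples. Suppose every consecutive product has operator norm at most $R\ge1$, and $2jR\varepsilon\le1$. Then their composition has accuracy $2jR^2\varepsilon$.*

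*Proof.* Let $\xi_t$ be the error made in step $t$. The final error is $\sum_t\Lambda_j\cdots\Lambda_{t+1}\xi_t$. Applying this expansion at each intermediate step shows inductively that all iterates have norm at most $2R\|v\|$. Now test $\xi_t$ against the fixed vector $(\Lambda_j\cdots\Lambda_{t+1})^*y$ and sum over $t$. ∎

**Lemma 8 (Minibatch Error).** *Average (6) over $b=\lceil L^{11}d^2/(\varepsilon^2\alpha\gamma^2)\rceil$ pairs to obtain $\widehat{\mathcal C}(G)$. For fixed symmetric $G,G'$, with overwhelming probability,*

$$|\langle\widehat{\mathcal C}(G)-\mathcal C(G),G'\rangle|\le\frac{\varepsilon\gamma\sqrt\alpha}{d}\|G\|\|G'\|.$$

*Consequently, $\mathcal K$ and $B$ are implemented with accuracy $\varepsilon$. If $\|G_h\|\le C\sqrt d$, then $A_h$ is implemented with accuracy $C\varepsilon$.*

*Proof.* The pairing of (6) with $G'$ is a sum of two products of centered quadratic forms in $(z,z')$. By (F3) and Hölder's inequality, its $L^q$ norm is at most $Cq^2\|G\|\|G'\|$. By (F2), the centered average has $L^q$ norm at most $Cq^{5/2}\|G\|\|G'\|/\sqrt b$. Markov's inequality with $q=(\log d)^2$ proves the displayed bound.

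Dividing by $\alpha\gamma$ gives the claim for $\mathcal K$. For $A_h$, take $G'=(yv^\top+vy^\top)/2$ and divide by $\gamma\sqrt\alpha$. For $B$, apply the same moment argument to the single quadratic form $\langle y,x\rangle\langle x,v\rangle$, noting that $\gamma\le C$. ∎

## E Convergence of Algorithm 1

We prove Theorem 2 in five steps. Use the minibatch size of Lemma 8 with $\varepsilon=L^{-C_0}$. Every loss of accuracy below is a fixed power of $L$, independent of $C_0$. We may therefore choose $C_0$ so large that each composite routine has accuracy $\eta=L^{-10}$.

**Step 1: Sampling preserves the source space.** The initial rotation preserves assumptions 1–3. The cosine transform has entries of size at most $\sqrt{2/d}$, so Hoeffding's inequality gives $\max_{i,j}a_i(j)^2\le CL/d$ with probability $1-o(1)$. Also $\alpha d\ge L^3$, and $\dim E\le\alpha d^2$ with overwhelming probability. Define

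$$\mathcal Ay=M\operatorname{diag}(y)M^\top,\qquad\Phi=\alpha^{-1/2}P\mathcal A,\qquad\Gamma=\Phi^*\Phi,\qquad\Delta=\operatorname{diag}(\kappa_i/\gamma).$$

The matrix $\mathbb E\Gamma=\mathcal A^*\mathcal A$ has spectrum in $[K^{-4},K^4]$. Position $\{j,l\}$ contributes an independent positive semidefinite summand to $\Gamma$, of norm at most

$$\frac2\alpha\sum_ia_i(j)^2a_i(l)^2\le\frac{CL}{\alpha d}\le\frac C{L^2}.$$

By (F4), $\Gamma$ has spectrum in $[c,C]$ with overwhelming probability. Condition on these events.

Equation (2) gives $\mathcal K=\Phi\Delta\Phi^*$. Its range is that of $\Phi$, and its nonzero eigenvalues have absolute values in $[c,C]$. Let $\Pi$ be the orthogonal projector onto this range. The filter in line 3 differs from $\Pi$ by at most $e^{-cL^2}$ in operator norm. By Lemmas 7 and 8, it implements $\Pi$ with accuracy $\eta$.

**Step 2: Filtering shrinks the weights and preserves their signal.** Fix $h$ and write the iterates in line 3 as $G^{t+1}=\Pi G^t+\xi_t$. With overwhelming probability, $\|G^0\|\le2\sqrt D$ and $\|\Phi^*G^0\|\le C\sqrt d$, where $D=\alpha d^2$.

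Suppose the iterates before time $t\le\lceil L\rceil$ have norm at most $2\sqrt D$. Test each of their errors against the columns of $\Phi$. Since $\Phi^*\Pi=\Phi^*$, we obtain

$$\|\Phi^*G^t-\Phi^*G^0\|_\infty\le CL\eta. \tag{11}$$

It follows that $\|\Pi G^t\|\le C\|\Phi^*G^t\|\le C\sqrt d$, and so

$$\|G^{t+1}\|\le C\sqrt d+\eta\|G^t\|.$$

Since $D\ge dL^3$, this closes the induction. After $\lceil L\rceil$ iterations it gives $\|G_h\|\le C\sqrt d$.

Put $\lambda^h=\Delta\Phi^*G_h$. Then

$$A_h=M\operatorname{diag}(\lambda^h)M^\top,\qquad Z_h=M^{-\top}\operatorname{diag}(\lambda^h)M^\top.$$

Let $\lambda_i=(\lambda_i^1,\dots,\lambda_i^r)$ and $\Sigma=\Delta\Gamma\Delta$. The $r$ initial vectors $\Delta\Phi^*G^0$ are independent $\mathcal N(0,\Sigma)$. Bernstein's inequality and (11) give, with probability $1-o(1)$,

$$\big|\langle\lambda_i,\lambda_j\rangle/r-\Sigma_{ij}\big|\le C/L\qquad\text{for all }i,j. \tag{12}$$

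Condition on the weights, assuming these bounds. The spectrum of $\Sigma$ lies in $[c,C]$. Hence so do the numbers $\sigma_i^2=\|\lambda_i\|^2/r$ and, for $i\ne j$, the numbers $\|\lambda_i-\lambda_j\|^2/r$.

In the coordinates $\zeta=M^\top v$, the matrix $W$ is $\operatorname{diag}(\sigma_i^2)$. A player's operator in line 5 is

$$\operatorname{diag}(X_i^2),\qquad X_i=\langle\theta,\lambda_i\rangle/\sigma_i\sim\mathcal N(0,1).$$

All powers of $I-c_0B$ and $I-c_0W$ have operator norm at most $K^2$, and both inverse series have truncation error at most $Ce^{-cL^2}$. Each $Z_h$ has operator norm at most $C\sqrt r$, and $\|\theta\|\le2$ with overwhelming probability. Lemmas 7 and 8 therefore show that every player's operator is implemented with accuracy $\eta$.

**Step 3: Every source attracts players.** Let $\tau=\sqrt{2L}$. Call a player *aimed at $i$* if

$$\tau+L^{-1/2}\le X_i\le\tau+2L^{-1/2},\qquad\max_{j\ne i}|X_j|\le\tau,$$

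and its starting vector satisfies $|\zeta_i|/\|\zeta\|\ge1/(L\sqrt d)$.

The condition on $X_i$ has probability at least $c/(d\sqrt L)$. By (12) and $\sum_j\Sigma_{ij}^2\le C$, all but $CL^2$ of the other $X_j$ have correlation at most $C/L$ with $X_i$ in absolute value. Because $\Sigma$ is well conditioned, the exceptional correlations are at most $1-c$ in absolute value.

Condition on a value of $X_i$ in the stated interval. Every other $X_j$ is then Gaussian with variance at most one. A nonexceptional one has mean $O(L^{-1/2})$, so $|X_j|>\tau$ with probability at most $C/(d\sqrt L)$. For an exceptional one, this probability is at most $d^{-c}$. The sum over $j$ is $o(1)$.

The condition on the starting vector holds independently with probability $1-o(1)$. Thus a player is aimed at any given $i$ with probability at least $c/(d\sqrt L)$.

These events are disjoint across $i$, and the players make independent draws. The expected number of players needed to aim at $k$ distinct sources is at most

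$$C\sqrt L\sum_{j=0}^{k-1}\frac d{d-j}\le C\sqrt L\sum_{j=0}^{k-1}\frac k{k-j}\le CkL^{3/2}.$$

By Markov's inequality, $\lceil kL^2\rceil$ players suffice with probability $1-o(1)$.

**Step 4: Aimed players converge.** For a player aimed at $i$, the top eigenvalue $\nu=X_i^2$ is at most $3L$ and exceeds all others by at least two. Let $\phi\in[0,\pi/2]$ be the angle between $\zeta$ and the $i$th axis, and scale $\zeta$ to unit norm. Each coordinate of the error in one iteration is at most $C\eta/\sqrt d$. As long as $\cos\phi\ge1/(L\sqrt d)$, the next angle satisfies

$$\tan\phi'\le\frac{(\nu-2)\sin\phi+C\eta}{\nu\cos\phi-C\eta/\sqrt d}\le\frac{\nu-3/2}{\nu-1/2}\max\{\tan\phi,1/L\}.$$

Here we used $C\eta/\sqrt d\le\frac12\cos\phi$ and $C\eta\le\frac12\max\{\sin\phi,L^{-1}\cos\phi\}$. The contraction factor is at most $1-1/(3L)$. The lower bound on $\cos\phi$ is therefore preserved, and $\tan\phi\le1/L$ after $\lceil L^3\rceil$ iterations.

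**Step 5: The test identifies sources.** For any $v\ne0$, put $w_i=\zeta_i^2/\|\zeta\|^2$. This is the squared correlation of $\langle v,x\rangle$ with $z_i$. The score in line 6 equals

$$V(v)=\frac1{2r}\sum_{i,j}w_iw_j\|\lambda_i-\lambda_j\|^2.$$

By Step 2, it lies between constant multiples of $1-\sum_iw_i^2$. It is estimated to within $L^{-3}$.

An aimed player has $V(v)\le C/L^2$ and is accepted. Conversely, every accepted vector satisfies

$$\max_iw_i\ge\sum_iw_i^2\ge1-C/L.$$

Two accepted vectors have absolute $B$-cosine $1-o(1)$ if they correspond to the same source, and $o(1)$ otherwise. Line 7 thus retains exactly one vector for each source found. By Step 3, there are at least $k$ of them.

Finally, the algorithm reads $L^{O(1)}$ minibatches, shared across the parallel loops. Each is independent of the iterates to which it is applied. Since $\alpha\ge S/d^2$, the total sample size is $\tilde O(d^4/(S\gamma^2))$. The algorithm stores the signs, the sampled positions, $L^{O(1)}$ elements of $E$, and $L^{O(1)}$ vectors per player. Keeping $O(\log(d/\gamma))$ significant bits per number makes the rounding error of each minibatch product smaller than the error allowed in Lemma 8. The memory is therefore $\tilde O(S+dk)=\tilde O(S)$ bits. ∎
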